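# Structure Identifiability of a Heterogeneous NDS under Partial Excitation and Partial Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked dynamic system (NDS) is considered whose linear descriptor subsystems are known and whose constant connection matrix is completely unknown. For subsystems with one internal input and one internal output, structure identifiability is characterized for arbitrary dynamics and for every choice of the excited and measured subsystems. At every regular connection matrix, local and global identifiability coincide and are decided by one rank test. Apart from three elementary cases that are never identifiable, an explicit formula gives the dimension of the set of connection matrices indistinguishable from a generic one. The formula uses only the McMillan degrees of the subsystem transfer functions and which of them are rational functions of others. For $N$ subsystems with nonconstant dynamics, it determines the least number of actuators and sensors, which is $N$ or $N+1$. The rank test extends to multivariable subsystems under a condition that is checked on each subsystem separately. This condition holds, for example, when each subsystem is either fully excited or fully measured. Under it, an identifiable connection matrix is recovered from the NDS transfer function matrix by linear equations. Without it, local and global identifiability can differ.

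## I. Introduction

The components of a power grid, a vehicle formation or a biochemical network can often be modeled in isolation, while the way they act on each other must be inferred from experiments. In such experiments, usually only some components can be driven and only some can be observed. One then needs to know whether the available signals determine the interactions, preferably from calculations on a few subsystems at a time.

This question has been studied for two descriptions of a networked dynamic system (NDS). In the first, the nodes are signals and the edges of a known graph carry unknown transfer functions. There, every node must be excited or measured [6], and local identifiability has a rank test [7]. Local identifiability implies global identifiability for separable networks [8], but not in general [9]. In the second description, which is the one used here, the nodes are known subsystems and the unknown is a constant subsystem connection matrix (SCM).

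For the second description, the available tests rely on full excitation, full measurement, or special subsystem dynamics. Zhou [3] shows that the SCM is identifiable when all subsystems are fully excited and fully measured, in the sense that two transfer function matrices (TFM) have full normal rank. Rank tests are given in [1, Corollary 1] and [4] when one of these two properties is shared by all subsystems. For the general case, [5] gives a bilinear matrix equality, and a tractable condition under an orthogonality assumption. Van Waarde, Tesi and Camlibel [2] settle the case in which all node outputs are measured. They also prove that a network of identical single-input single-output subsystems is identifiable only under full excitation or full measurement. Their two-node Example 2 shows that this is no longer necessary for different subsystems. Which differences suffice, and for which actuator and sensor locations, appears to have remained open.

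The starting point of this work is the paper of Zhou and Yin [1], which asks for a test when both rank properties fail. Theorem 2 of its arXiv version proposes one, and it is inferred there that indistinguishable SCMs form an affine set and that local and global identifiability agree. However, the polynomial matrix whose left null space defines that test is square and nonsingular. As stated, the test therefore never certifies identifiability, although [2, Example 2] satisfies its assumptions and is identifiable. Section VII shows that the two inferences also fail in general. That theorem is not used here.

This paper solves the problem for an unconstrained SCM and *scalar links*, meaning that each subsystem has one internal input and one internal output. The subsystems may be different, unstable or improper, and any of them may be excited or measured. There are three main results.

- Theorem 1 shows that global identifiability, local identifiability and a rank condition are equivalent at every regular SCM. It is proved for a class of multivariable subsystems, called split, in which different subsystems may satisfy different rank properties. The same equivalence follows for every NDS with scalar links.
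- Theorem 2 gives, for scalar links and outside three unidentifiable cases, the exact dimension of the set of SCMs indistinguishable from a generic one. No matrix of the size of the network enters the formula. It shows that generic ambiguity can arise only when the transfer functions of an unmeasured and an unexcited subsystem are related by composition.
- Theorem 3 reconstructs an identifiable SCM of an NDS with split subsystems from the NDS TFM by linear equations. Reconstruction from a TFM was left for further study in [1].

Section II describes the model. Sections III and IV treat a specific and a generic SCM respectively, and Section V draws consequences for actuator and sensor selection and for sparse networks. Reconstruction is the subject of Section VI. Examples and conclusions follow in Sections VII and VIII, and the longer proofs are collected in an appendix.

Throughout, $\mathbb R(\lambda)$ is the field of real rational functions. Images and kernels of TFMs are taken over this field. A subspace of $\mathbb R(\lambda)^m$ is *constant* if it has a basis of real vectors. Sums and intersections of constant subspaces are constant. The symbols $col\{\cdot\}$ and $diag\{\cdot\}$ denote stacked and block diagonal matrices, $\otimes$ the Kronecker product, $X^+$ the pseudoinverse and $\mathbf e_i$ a standard basis vector, while $(x)_+=\max\{x,0\}$. FCR and FRR mean full column and row rank, and FNCR and FNRR mean the same over $\mathbb R(\lambda)$. A property is *generic* if it holds outside a proper algebraic subset.

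## II. Problem Formulation and Preliminaries

The model is that of [1]. An NDS $\Sigma$ has $N$ subsystems

$$
\begin{bmatrix}E(i)\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&B_{xv}(i)&B_{xu}(i)\\ C_{zx}(i)&D_{zv}(i)&D_{zu}(i)\\ C_{yx}(i)&D_{yv}(i)&D_{yu}(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
\tag{1}
$$

where $\delta$ is differentiation or the forward shift. The signals $u,y$ are external and $v,z$ are internal. After stacking over $i$, the vectors $x,v,z$ have dimensions $m_x,m_v,m_z$, and the subsystems are coupled by $v=\Phi z$ with an SCM $\Phi\in\mathbb R^{m_v\times m_z}$. The following assumption is always in force.

**A1)** Each pencil $\lambda E(i)-A_{xx}(i)$ is regular.

Let $G_{zv}(\lambda,i)$, $G_{zu}(\lambda,i)$, $G_{yv}(\lambda,i)$ and $G_{yu}(\lambda,i)$ be the TFMs of subsystem $i$. Their block diagonal assemblies are written $G_{zv},G_{zu},G_{yv},G_{yu}$. An SCM is *regular* if $\det(I-\Phi G_{zv})\not\equiv0$. This is a generic property, and the open set of regular SCMs is denoted by $\mathscr S$. For $\Phi\in\mathscr S$, the TFM from $u$ to $y$ is

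$$H(\Phi)=G_{yu}+G_{yv}(I-\Phi G_{zv})^{-1}\Phi G_{zu}.$$

Identifiability is used in its frequency domain form; see [1, Lemma 1] and [2, Proposition 1].

**Definition 1.** The *undifferentiable region* of $\Phi_0\in\mathscr S$ is

$$\mathscr U(\Phi_0)=\{\Phi\in\mathscr S\mid H(\Phi)=H(\Phi_0)\}.$$

The NDS is *globally identifiable at* $\Phi_0$ if $\mathscr U(\Phi_0)=\{\Phi_0\}$, and *locally identifiable at* $\Phi_0$ if $\Phi_0$ is isolated in $\mathscr U(\Phi_0)$. It is *generically identifiable* if it is globally identifiable at a generic SCM.

Put $L_\Phi=G_{yv}(I-\Phi G_{zv})^{-1}$ and $R_\Phi=(I-G_{zv}\Phi)^{-1}G_{zu}$. A subscript $\Phi_0$ is shortened to $0$. The standard difference formula for linear fractional transformations reads

$$H(\Phi)-H(\Phi_0)=L_0(\Phi-\Phi_0)R_\Phi=L_\Phi(\Phi-\Phi_0)R_0.\tag{2}$$

Hence the derivative of $H$ at $\Phi_0$ has the null space

$$\mathscr T(\Phi_0)=\{\Delta\in\mathbb R^{m_v\times m_z}\mid L_0\Delta R_0\equiv0\}.$$

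It is convenient to work with pairs $col\{v,z\}$ of internal signals. Define the following subspaces of $\mathbb R(\lambda)^{m_v+m_z}$:

$$
\begin{aligned}
\mathcal N&=\{col\{v,\,G_{zv}v\}\mid G_{yv}v=0\},\\
\mathcal P&=\{col\{v,\,G_{zv}v+G_{zu}u\}\mid v,u\text{ arbitrary}\},\\
\mathcal K_\Phi&=\operatorname{im}\iota_\Phi=\ker\pi_\Phi,\qquad \iota_\Phi=col\{\Phi,I\},\quad \pi_\Phi=[\,I\ \ -\Phi\,].
\end{aligned}
$$

The pairs in $\mathcal P$ are those the subsystems can produce, and the pairs in $\mathcal N$ are those they can produce with zero external signals. These spaces are analogous to the manifest and hidden behaviors of [10]. They are direct sums of the corresponding spaces $\mathcal P_i$ and $\mathcal N_i$ of the subsystems.

**Lemma 1.** For every $\Phi\in\mathscr S$,

$$\mathcal K_\Phi\cap\mathcal N=0,\qquad \ker L_\Phi=\pi_\Phi\mathcal N,\qquad \iota_\Phi\operatorname{im}R_\Phi=\mathcal K_\Phi\cap\mathcal P.\tag{3}$$

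For $\Phi,\Phi_0\in\mathscr S$, the equality $H(\Phi)=H(\Phi_0)$ is equivalent to each of the inclusions

$$\mathcal K_\Phi\cap\mathcal P\subseteq\mathcal K_0+\mathcal N,\qquad \mathcal K_0\cap\mathcal P\subseteq\mathcal K_\Phi+\mathcal N.\tag{4}$$

**Proof:** The first two identities follow from $\pi_\Phi\, col\{v,G_{zv}v\}=(I-\Phi G_{zv})v$. The third holds because $\iota_\Phi z\in\mathcal P$ exactly when $(I-G_{zv}\Phi)z\in\operatorname{im}G_{zu}$. By (3), $\ker(L_0\pi_0)=\mathcal K_0+\mathcal N$. Since $\Phi-\Phi_0=\pi_0\iota_\Phi$, Eq. (2) gives the first equivalence. The second follows by symmetry. ◇

## III. Structure Identifiability at a Specific SCM

One always has $\mathcal N_i\subseteq\mathcal P_i$. The problem becomes linear when a constant subspace fits between these spaces.

**Definition 2.** Subsystem $i$ is *split* if there is a constant subspace $\mathcal E_i$ with $\mathcal N_i\subseteq\mathcal E_i\subseteq\mathcal P_i$.

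This is easy to check. Let the columns of $V_i(\lambda)$ span the right null space of $G_{yv}(\lambda,i)$, and let the rows of $U_i(\lambda)$ span the left null space of $G_{zu}(\lambda,i)$. The smallest constant subspace containing $\mathcal N_i$ is spanned by the values of $col\{I,G_{zv}(\lambda,i)\}V_i(\lambda)$ at real points. Also, $\mathcal P_i$ is the kernel of $U_i(\lambda)[-G_{zv}(\lambda,i)\ \ I]$. The subsystem is therefore split if and only if

$$U_i(\mu)\,[G_{zv}(\lambda,i)-G_{zv}(\mu,i)]\,V_i(\lambda)\equiv0\tag{5}$$

in the two variables $\lambda,\mu$. In particular, it is split if it is fully measured ($G_{yv}(\lambda,i)$ is of FNCR), if it is fully excited ($G_{zu}(\lambda,i)$ is of FNRR), or if $G_{zv}(\lambda,i)$ is constant.

**A2)** Every subsystem is split.

Under A2), let $\mathcal E$ be the direct sum of the $\mathcal E_i$, and let $W=col\{W_v,W_z\}$ be a real basis matrix of $\mathcal E$. Given $\Phi_0$, fix a real $m_z\times m_v$ matrix $J$ such that

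$$col\{q+\Phi_0Jq,\ Jq\}\in\mathcal E\quad\text{for all }q\in\pi_0\mathcal E.\tag{6}$$

One choice is $J=W_z(W_v-\Phi_0W_z)^+$, with $J=0$ when $\mathcal E=0$.

Call $\Phi_0\in\mathscr S$ *degenerate* if $L_0q\equiv0$ for a real $q\neq0$, or $p^TR_0\equiv0$ for a real $p\ne0$. Finally, take distinct real numbers $\lambda_0,\dots,\lambda_{2m_x}$ that are not poles of $L_0$ or $R_0$, and put

$$\Xi(\Phi_0)=col\{R_0^T(\lambda_k)\otimes L_0(\lambda_k)\,|_{k=0}^{2m_x}\}.$$

**Theorem 1.** Let A1) and A2) hold, and let $\Phi_0\in\mathscr S$. The following statements are equivalent.

1. The NDS is globally identifiable at $\Phi_0$.
2. The NDS is locally identifiable at $\Phi_0$.
3. The matrix $\Xi(\Phi_0)$ is of FCR, that is, $\mathscr T(\Phi_0)=0$.

Moreover, if $\Phi_0$ is not degenerate, then

$$\mathscr U(\Phi_0)=\mathscr S\cap\{\Phi_0+\Delta(I+J\Delta)^{-1}\mid\Delta\in\mathscr T(\Phi_0),\ \det(I+J\Delta)\ne0\},\tag{7}$$

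and this is a smooth manifold of dimension $\dim\mathscr T(\Phi_0)$.

The proof is given in the appendix.

**Remark 1.** Statement 3 is the usual first order test, of the same form as in [7]. The point of the theorem is that it also excludes distant SCMs, with no genericity assumption on $\Phi_0$. By (7), the undifferentiable region may be curved, but one linear fractional change of coordinates flattens it. A related inversion formula, for equally many excited and measured nodes, appears in [9, Lemma 1]. Prior constraints on $\Phi$ need not be linear in the new coordinates. Under such constraints, Statement 3 remains sufficient, but the equivalence is not asserted.

## IV. Generic Structure Identifiability with Scalar Links

In this section and the next, every $v(t,i)$ and $z(t,i)$ is a scalar. Write $g_i=G_{zv}(\lambda,i)$. Its McMillan degree $n_i$ is the larger of the degrees of its coprime numerator and denominator. The sets of *unmeasured* and *unexcited* subsystems are

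$$\mathbb A=\{i\mid G_{yv}(\lambda,i)\equiv0\},\qquad\mathbb B=\{i\mid G_{zu}(\lambda,i)\equiv0\}.$$

**A3)** The sets $\mathbb A$ and $\mathbb B$ are disjoint, neither contains all subsystems, and $g_i$ is nonconstant for each $i\in\mathbb A\cup\mathbb B$.

This assumption removes only cases that are never identifiable.

**Lemma 2.** If an NDS with scalar links violates A3), then all three statements of Theorem 1 fail at every $\Phi_0\in\mathscr S$.

**Proof:** They fail at every degenerate SCM, as shown without A2) at the start of the proof of Theorem 1. If $|\mathbb A|=N$, then $L_0=0$. If $g_i$ is constant for some $i\in\mathbb A$, then $(I-\Phi_0G_{zv})\mathbf e_i$ is a nonzero real null vector of $L_0$. The corresponding cases for $\mathbb B$ follow by transposition.

Now let $i\in\mathbb A\cap\mathbb B$ and $T=I+\epsilon\mathbf e_i\mathbf e_i^T$. Then $G_{yv}T=G_{yv}$, $T^{-1}G_{zu}=G_{zu}$, and $T$ commutes with $G_{zv}$. Thus $T\Phi_0T^{-1}\in\mathscr U(\Phi_0)$ for small $\epsilon$. This curve has a nonzero tangent at $\epsilon=0$, unless row and column $i$ of $\Phi_0$ vanish off the diagonal. In that case $L_0\mathbf e_i=0$, so $\Phi_0$ is degenerate. ◇

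Under A3), every subsystem is fully excited or fully measured, so A2) holds. Theorem 1 and Lemma 2 together give the following.

**Corollary 1.** For every NDS with scalar links satisfying A1), the three statements of Theorem 1 are equivalent at every regular SCM.

This test still contains the SCM, which is unknown when an experiment is designed. To remove it, write

$$s\preceq i\quad\text{if}\quad g_i=\varphi(g_s)\ \text{ for some real rational function }\varphi,$$

where $g_s$ and $g_i$ are nonconstant. Then $\deg\varphi=n_i/n_s$. When this degree is one, $g_i$ is a Möbius transform of $g_s$. The two subsystems are then called *equivalent*, written $s\sim i$.

For a subsystem $j$, a set $\mathbb I$ of subsystems and $s\preceq j$, define the integers

$$\varepsilon_s(j,\mathbb I,N)=\sum_{i\in\mathbb I,\ s\preceq i}\Big(\frac{n_j-n_i}{n_s}+1\Big)_+-N\Big(\frac{n_j}{n_s}-1\Big),\tag{8}$$

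$$d(j,\mathbb I,N)=\max\big(\{0\}\cup\{\varepsilon_s(j,\mathbb I,N)\mid s\in\mathbb I,\ s\preceq j\}\big).\tag{9}$$

**Theorem 2.** Let an NDS with scalar links satisfy A1) and A3). For a generic $\Phi_0$, the region $\mathscr U(\Phi_0)$ is a smooth manifold of dimension

$$
d_\Sigma=\begin{cases}\displaystyle\sum_{j\in\mathbb B}d(j,\mathbb A,N)&\text{if }|\mathbb B|\le N/2,\\[3mm] \displaystyle\sum_{j\in\mathbb A}d(j,\mathbb B,N)&\text{if }|\mathbb A|\le N/2.\end{cases}\tag{10}
$$

The NDS is generically identifiable if and only if $d_\Sigma=0$.

Since $\mathbb A$ and $\mathbb B$ are disjoint, at least one line of (10) applies. The proof is in the appendix.

**Remark 2.** Suppose that an unexcited subsystem has a transfer function $\varphi(g_s)$. The unmeasured subsystems whose transfer functions are also functions of $g_s$ may then imitate part of its dynamics. The sum in (8) counts the coefficients available for this imitation, and the second term counts the equations they must satisfy. That a surplus of coefficients causes ambiguity is the easy half of the theorem. The other half says that no further relation among the transfer functions, such as a shared pole or a product relation, adds to the generic ambiguity.

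**Remark 3.** Let $g_i=\beta_i/\alpha_i$ in lowest terms. Then $s\preceq i$ exactly when $k=n_i/n_s$ is an integer and both $\alpha_i$ and $\beta_i$ are real linear combinations of $\alpha_s^k,\alpha_s^{k-1}\beta_s,\dots,\beta_s^k$. Evaluating (10) thus takes integer arithmetic and at most $N^2$ linear tests, each involving two subsystems.

## V. Some Consequences for Experiment Design

Two properties of (8) are used below. Let $k=n_j/n_s$.

- If $k=1$, then $\varepsilon_s$ is the number of $i\in\mathbb I$ with $i\sim j$.
- If $k\ge2$ and the sum has at most $N/2$ terms, then $\varepsilon_s\le Nk/2-N(k-1)\le0$.

Substituting them into (10) gives the next corollary.

**Corollary 2.** Under the assumptions of Theorem 2, let $P$ be the number of equivalent pairs in $\mathbb A\times\mathbb B$.

1. One has $d_\Sigma\ge P$, with equality if $|\mathbb A|\le N/2$ and $|\mathbb B|\le N/2$.
2. If no pair $(i,j)\in\mathbb A\times\mathbb B$ satisfies $i\preceq j$ or $j\preceq i$, the NDS is generically identifiable.
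3. If all subsystems are equivalent, then $d_\Sigma=|\mathbb A||\mathbb B|$.

The last item quantifies the obstruction for identical subsystems found in [2, Theorem 5].

Suppose next that the $g_i$ are given and that $\mathbb A,\mathbb B$ may be chosen. Each excited subsystem costs one actuator, and each measured subsystem costs one sensor.

**Corollary 3.** Consider $N\ge2$ subsystems with scalar links and nonconstant $g_i$. The least total cost of generic identifiability is $N$ or $N+1$. It is $N+1$ if and only if some $s$ satisfies $s\preceq i$ for all $i$ and, with $k_i=n_i/n_s$,

$$\sum_{i:\,k_i<k}(2-k_i)>(k-1)\,|\{i\mid k_i\ge k\}|\quad\text{for all }k\in\{k_1,\dots,k_N\}\setminus\{1\}.\tag{11}$$

**Proof:** By Lemma 2, the cost is at least $N$, and equality requires that $\mathbb A,\mathbb B$ partition the subsystems into nonempty sets. Exciting all subsystems and measuring one gives $d_\Sigma=0$ at cost $N+1$.

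Suppose that some equivalence class is minimal for $\preceq$ and has at most $N/2$ members. Taking it as $\mathbb B$, and its complement as $\mathbb A$, gives $d_\Sigma=0$. The stated condition fails in this case: either no such $s$ exists, or (11) fails at the smallest $k$.

Otherwise there is a unique minimal class, it has more than $N/2$ members, and any member $s$ satisfies $s\preceq i$ for all $i$. Consider a partition with $d_\Sigma=0$. By Corollary 2 it does not divide this class, and by symmetry the class may be assumed to lie in $\mathbb A$. Let $j\in\mathbb B$ have the least $k_j$, and put $k=k_j$. Every $i$ with $k_i<k$ lies in $\mathbb A$, so

$$0\ge\varepsilon_s(j,\mathbb A,N)\ge\sum_{i:\,k_i<k}(k+1-k_i)-N(k-1).$$

This says that (11) fails at $k$.

Conversely, let (11) fail at $k$. Take $\mathbb B=\{i\mid k_i\ge k\}$ and let $\mathbb A$ be its complement. For $j\in\mathbb B$,

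$$\varepsilon_s(j,\mathbb A,N)=\sum_{i\in\mathbb A}(2-k_i)-|\mathbb B|(k_j-1)\le0.$$

For $s'\in\mathbb A$ with $s'\preceq j$ and $s'\not\sim s$, one has $n_j/n_{s'}\ge2$, and the sum in (8) has fewer than $N/2$ terms. Hence $\varepsilon_{s'}\le0$ as well, and $d_\Sigma=0$. ◇

A sparse SCM may lie in the exceptional set of Theorem 2. For sparse networks, the same method gives a sufficient condition, proved in the appendix. An SCM is *supported on* a directed graph if $[\Phi]_{ki}\ne0$ only when $i\to k$ is an edge.

**Corollary 4.** Let the assumptions of Theorem 2 hold, and suppose that no $(i,j)\in\mathbb A\times\mathbb B$ satisfies $i\preceq j$. Consider a directed graph in which

1. every unmeasured subsystem has a self-loop and a path to a measured subsystem, and
2. the unexcited subsystems can be assigned distinct excited in-neighbors.

Then the NDS is globally identifiable at a generic SCM supported on this graph. Uniqueness holds among all regular SCMs, so the graph need not be known.

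## VI. SCM Reconstruction from a TFM

Let A1) and A2) hold, and suppose that $\widehat H=H(\Phi_0)$ is given. The following procedure uses only $\widehat H$ and the subsystem models.

1. Compute the subspace
$$\mathcal B=\{col\{v,\,G_{zv}v+G_{zu}u\}\mid G_{yv}v=(\widehat H-G_{yu})u\}.$$
2. Find the largest constant subspace $\mathcal K_-$ of $\mathcal B\cap\mathcal E$, and the smallest constant subspace $\mathcal K_+$ containing $\mathcal B+\mathcal E$. Complete $W$ to a real basis matrix $[C\ \ W]$ of $\mathcal K_+$.
3. Write a basis matrix of $\mathcal B$ as $CB_1(\lambda)+WB_2(\lambda)$, and take a rational matrix $Q(\lambda)$ with kernel $\mathcal K_-+\mathcal N$. Find a real matrix $X$ such that
$$Q(\lambda)W\,[XB_1(\lambda)-B_2(\lambda)]\equiv0.\tag{12}$$

Every step consists of linear algebra over $\mathbb R(\lambda)$ or, after clearing denominators and comparing coefficients, over $\mathbb R$.

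**Theorem 3.** Let A1) and A2) hold, and let the NDS be globally identifiable at $\Phi_0\in\mathscr S$. Then (12) is solvable, and every solution satisfies

$$\mathcal K_-+\operatorname{im}(C+WX)=\mathcal K_0.$$

Consequently $\Phi_0=K_vK_z^{-1}$ for any real basis matrix $col\{K_v,K_z\}$ of the left side.

The proof is in the appendix. By Lemma 2, this procedure covers every NDS with scalar links at every SCM where it is identifiable.

## VII. Two Examples

**Example 1.** Take three subsystems with $z_i=g_i(v_i+u_i)$ for $i=1,2$, and $y=z_3=g_3v_3$. Thus $\mathbb A=\{1,2\}$ and $\mathbb B=\{3\}$. Let $f=\lambda^2+\lambda$, $g_1=g_2=1/f$ and $g_3=1/f^k$. Theorem 2 gives $d_\Sigma=(3-k)_+$.

For a direct comparison, partition $\Phi=\begin{bmatrix}A&b\\c&\phi\end{bmatrix}$ with $A$ of size $2\times2$. Then

$$H(\Phi)=\frac{c\operatorname{adj}(fI-A)}{(f^k-\phi)\det(fI-A)-c\operatorname{adj}(fI-A)\,b}.$$

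Let $k=2$. Comparing coefficients shows that $H(\Phi)=[\,f\ \ 1\,]/(f^4-1)$ exactly for

$$\Phi=\begin{bmatrix}0&1&0\\-\tau&0&1-\tau^2\\1&0&\tau\end{bmatrix},\qquad\tau\in\mathbb R.$$

This region is a parabola, so it is not affine. With $\Phi_0$ taken at $\tau=0$, it is (7) for $J=-\mathbf e_1\mathbf e_3^T$ and $\Delta=\tau(\mathbf e_3\mathbf e_3^T-\mathbf e_2\mathbf e_1^T)$.

Now replace $g_3=1/f^2$ by $1/\lambda^4$. No degree changes. However, $g_3$ is not invariant under $\lambda\mapsto-1-\lambda$, so it is not a function of $f$. The NDS therefore becomes generically identifiable.

**Example 2.** Assumption A2) cannot be omitted from Theorem 1. Put $\theta=1/\lambda$, and take one subsystem with

$$G_{zv}=diag\{\theta^3,0\},\qquad G_{yv}=G_{zu}^T=[\,\theta\ \ 1\,],\qquad G_{yu}=0.$$

It violates (5). Writing $\Phi=[\phi_{ik}]$, one finds

$$H(\Phi)=\frac{\phi_{22}+(\phi_{12}+\phi_{21})\theta+\phi_{11}\theta^2-\theta^3\det\Phi}{1-\phi_{11}\theta^3}.$$

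The equation $H(\Phi)=\theta$ has exactly the two solutions $\mathbf e_1\mathbf e_2^T$ and $\mathbf e_2\mathbf e_1^T$. At each of them, the NDS is locally but not globally identifiable.

## VIII. Concluding Remarks

For known subsystems with scalar links and an unconstrained SCM, structure identifiability has been characterized under every excitation and measurement pattern. A rank test decides it at a specific SCM, and a formula in the subsystem degrees and composition relations decides it generically. The rank test and a linear reconstruction procedure also apply to split multivariable subsystems.

The dimension formula has been proved only for scalar links, and the graph condition of Corollary 4 is only sufficient. A multivariable formula, an exact condition for sparse networks, and the sensitivity of the reconstruction to errors in the TFM remain to be studied.

## Appendix: Proofs of the Main Results

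### Proof of Theorem 1

Both $L_0$ and $R_0$ are TFMs of the closed loop descriptor system with the variables $x,z$. All minors of its pencil have degree at most $m_x$. If $\chi$ is the determinant of this pencil, then $\chi^2L_0\Delta R_0$ is a polynomial matrix of degree at most $2m_x$. Hence $\Xi(\Phi_0)\,vec(\Delta)=0$ exactly when $\Delta\in\mathscr T(\Phi_0)$.

Suppose that $\Phi_0$ is degenerate. There are then nonzero real $p,q$ with $L_0q=0$ or $p^TR_0=0$. Thus $qp^T\in\mathscr T(\Phi_0)$, and (2) gives $\Phi_0+\epsilon qp^T\in\mathscr U(\Phi_0)$ for small $\epsilon$. All three statements fail. Assumption A2) has not been used so far.

From now on, $\Phi_0$ is not degenerate. By (3), this has two consequences.

- **(N1)** A constant subspace contained in $\mathcal K_0+\mathcal N$ is contained in $\mathcal K_0$. Indeed, a real vector $x$ of it satisfies $L_0\pi_0x=0$, so $\pi_0x=0$.
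- **(N2)** A constant subspace containing $\mathcal K_0\cap\mathcal P$ contains $\mathcal K_0$. Indeed, a real row vector $p^T$ annihilating it satisfies $p^T\iota_0R_0=0$, so $p^T\iota_0=0$.

Let $M=col\{I+\Phi_0J,\,J\}$. Then $\pi_0M=I$, and $M\pi_0\mathcal E\subseteq\mathcal E$ by (6). Let $\mathscr V$ be the space of real $m_v\times m_z$ matrices whose columns lie in $\pi_0\mathcal E$. For $\Delta\in\mathscr V$, put $\mathcal K^\Delta=\operatorname{im}(\iota_0+M\Delta)$.

*Step 1: $\mathscr T(\Phi_0)\subseteq\mathscr V$.* For $\Delta\in\mathscr T(\Phi_0)$, the image of $\Delta R_0$ lies in $\ker L_0=\pi_0\mathcal N\subseteq\pi_0\mathcal E$. A real row vector $p^T$ annihilating $\pi_0\mathcal E$ therefore satisfies $p^T\Delta R_0=0$. Nondegeneracy gives $p^T\Delta=0$.

*Step 2: the subspaces $\mathcal K^\Delta$.* The matrix $\iota_0+M\Delta$ is of FCR. Indeed, applying $\pi_0$ to $(\iota_0+M\Delta)z=0$ gives $\Delta z=0$, and then $z=0$. Its two blocks are $\Phi_0(I+J\Delta)+\Delta$ and $I+J\Delta$. Hence $\mathcal K^\Delta=\mathcal K_\Phi$ exactly when $I+J\Delta$ is invertible and

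$$\Phi=\Phi_0+\Delta(I+J\Delta)^{-1}.$$

The columns of $M\Delta$ lie in $\mathcal E\subseteq\mathcal P$. So $(\iota_0+M\Delta)z\in\mathcal P$ if and only if $\iota_0z\in\mathcal P$, and

$$\mathcal K^\Delta\cap\mathcal P=(\iota_0+M\Delta)\operatorname{im}R_0.$$

The image of this space under $L_0\pi_0$ is $\operatorname{im}(L_0\Delta R_0)$. By Lemma 1, a regular $\Phi$ with $\mathcal K_\Phi=\mathcal K^\Delta$ belongs to $\mathscr U(\Phi_0)$ if and only if $\Delta\in\mathscr T(\Phi_0)$.

*Step 3: a constant subspace $\mathcal K$ of dimension $m_z$ satisfying*

$$\mathcal K_0\cap\mathcal E\subseteq\mathcal K,\qquad\mathcal K_0\subseteq\mathcal K+\mathcal E\tag{a.1}$$

*equals $\mathcal K^\Delta$ for some $\Delta\in\mathscr V$.* By the second inclusion, there is a real matrix $Y$ with columns in $\mathcal E$ such that $\iota_0+Y$ has its columns in $\mathcal K$. Put $\Delta=\pi_0Y$. The columns of $Y-M\Delta$ lie in $\mathcal E\cap\ker\pi_0$, which is contained in $\mathcal K$ by the first inclusion. Hence $\mathcal K^\Delta\subseteq\mathcal K$, and the dimensions agree.

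*Step 4: $\mathcal K_\Phi$ satisfies (a.1) for every $\Phi\in\mathscr U(\Phi_0)$.* By (4), $\mathcal K_0\cap\mathcal P\subseteq\mathcal K_\Phi+\mathcal E$. So (N2) gives the second inclusion. Likewise $\mathcal K_\Phi\cap\mathcal E\subseteq\mathcal K_0+\mathcal N$, so (N1) gives $\mathcal K_\Phi\cap\mathcal E\subseteq\mathcal K_0$.

Now let $x\in\mathcal K_0\cap\mathcal E$. By (4), $x=x'+x''$ with $x'\in\mathcal K_\Phi$ and $x''\in\mathcal N\subseteq\mathcal E$. Then $x'\in\mathcal K_\Phi\cap\mathcal E\subseteq\mathcal K_0$, and hence $x''\in\mathcal K_0\cap\mathcal N=0$. Thus $x\in\mathcal K_\Phi$, which is the first inclusion.

These steps prove (7). The map $\Delta\mapsto\Delta(I+J\Delta)^{-1}$ is a diffeomorphism between open sets of matrices. It fixes $0$, and its inverse is $\Delta'\mapsto\Delta'(I-J\Delta')^{-1}$. Therefore $\mathscr U(\Phi_0)$ is diffeomorphic to an open subset of $\mathscr T(\Phi_0)$ containing $0$. The dimension statement and the three equivalences follow. ◇

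### Proof of Theorem 2

The proof first reduces $\mathscr T(\Phi_0)$ to one polynomial equation for each unexcited subsystem. The generic number of independent solutions is then found by adding unmeasured subsystems one at a time, in the spirit of inductive constructions in rigidity theory [12].

Let $\mathcal F_n$ be the space of complex binary forms of degree $n$, with $\mathcal F_n=0$ for $n<0$. Zeros of forms are points of $\mathbb P^1=\mathbb C\cup\{\infty\}$. Write $g_i=\beta_i/\alpha_i$ with real forms $\alpha_i,\beta_i\in\mathcal F_{n_i}$ that have no common zero. All functions $g_i$ occurring below are nonconstant.

A *placement* of an index set $\mathbb I$ in $\mathbb C^N$ is a family

$$\nu_i=\alpha_ip_i+\beta_iq_i,\qquad p_i,q_i\in\mathbb C^N,\quad i\in\mathbb I.$$

It is *minimal* if the $\nu_i$ are linearly independent at every point of $\mathbb P^1$, as for a minimal basis [11]. For a subsystem $j$, put

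$$\mathcal D=\operatorname{span}_{\mathbb C}\{\alpha_j,\beta_j\},\qquad \mathcal X=\bigoplus_{i\in\mathbb I}\mathcal F_{n_j-n_i},\qquad w(h)=\sum_{i\in\mathbb I}h_i\nu_i,$$

$$\mathcal Z_j=\{h\in\mathcal X\mid w(h)\in\mathcal D^N\}.$$

An SCM $\Phi_0$ defines the placement $\nu_i=\alpha_i\mathbf e_i-\beta_i\Phi_0\mathbf e_i$ of $\mathbb A$. By (3), these vectors, read as polynomials in $\lambda$, span $\ker L_0$.

**Lemma 3.** Let A3) hold and let $\Phi_0\in\mathscr S$. Suppose that its placement is minimal, and that its submatrix with rows in $\mathbb B$ and columns outside $\mathbb B$ is of FRR. Then

$$\dim\mathscr T(\Phi_0)=\sum_{j\in\mathbb B}\dim\mathcal Z_j.$$

Minimality alone implies that $L_0$ has no nonzero real null vector.

**Proof:** A vector of forms of degree $n$ in the span of the $\nu_i$ equals $\sum h_i\nu_i$ for unique homogeneous rational functions $h_i$ of degrees $n-n_i$. By minimality and Cramer's rule, the $h_i$ have no poles, so $h_i\in\mathcal F_{n-n_i}$. Taking $n=0$ proves the last assertion.

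Let $\Gamma$ be the real $2|\mathbb B|\times N$ matrix that maps $z$ to the pairs $((\Phi_0z)_j,z_j)$, $j\in\mathbb B$. It is of FRR by hypothesis. By (3),

$$\operatorname{im}R_0=\{z\mid z_j=g_j\cdot(\Phi_0z)_j\ \text{ for all }j\in\mathbb B\}\supseteq\ker\Gamma.$$

If $\Delta\in\mathscr T(\Phi_0)$ and $z\in\ker\Gamma$ is real, then $L_0\Delta z=0$, so $\Delta z=0$. Hence there are unique $a_j,b_j\in\mathbb R^N$ with

$$\Delta z=\sum_{j\in\mathbb B}\big[a_j(\Phi_0z)_j+b_jz_j\big].$$

On $\operatorname{im}R_0$, a matrix of this form gives $\sum_j(a_j+g_jb_j)(\Phi_0z)_j$. The scalars $(\Phi_0z)_j$ take arbitrary values there, because $\Gamma$ is of FRR. So such a matrix lies in $\mathscr T(\Phi_0)$ exactly when $\alpha_ja_j+\beta_jb_j\in\ker L_0$ for each $j$.

The forms $\alpha_j,\beta_j$ are linearly independent. By the first paragraph, the complex solutions $(a_j,b_j)$ therefore form a space isomorphic to $\mathcal Z_j$. The equations are real, so their real solution space has the same dimension. ◇

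Fix $j$, write $n=n_j$, and omit $j$ from $\mathcal Z_j$, $\varepsilon_s$ and $d$. Let $\zeta(\mathbb I,N)$ be the least value of $\dim\mathcal Z$ over all placements. It is attained generically. The aim is to show that $\zeta(\mathbb I,N)=d(\mathbb I,N)$ when $N>|\mathbb I|$.

Three elementary facts about a function $f=g_s$ are needed. Write $\xi=\alpha_s$, $\eta=\beta_s$ and $r=n_s$. For $t\in\mathbb C$, the fibre $\Omega_t=f^{-1}(t)$ is the zero set of $\eta-t\xi$. Let $\mathcal Q_e\subseteq\mathcal F_{er}$ be the space of forms of degree $e$ in $\xi,\eta$. It has dimension $(e+1)_+$. For $h\in\mathcal F_{er}$, put $\tilde h=h/\xi^e$. This function is finite on each $\Omega_t$, and $h\in\mathcal Q_e$ exactly when $\tilde h$ is a polynomial in $f$ of degree at most $e$.

- **(F1)** If $s\preceq i$, then $\alpha_i,\beta_i\in\mathcal Q_{n_i/r}$. Indeed, substituting $\xi,\eta$ into the coprime forms representing $\varphi$ gives two forms without a common zero. They equal $\alpha_i,\beta_i$ up to a common scalar.
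- **(F2)** If $s\not\preceq i$, then $g_i$ is constant on only finitely many fibres. The mean of $g_i$ over $\Omega_t$, with multiplicities, is symmetric in the roots of $\eta-t\xi$. It is thus a real rational function $\varphi(t)$. If $g_i$ were constant on infinitely many fibres, then $g_i-\varphi(f)$ would have infinitely many zeros and would vanish.
- **(F3)** There is a linear projection $h\mapsto\bar h$ of $\mathcal F_{er}$ onto $\mathcal Q_e$ such that $h-\bar h$ vanishes on every fibre on which $\tilde h$ is constant. Since $\xi,\eta$ have no common zero, $|\tilde h|$ is bounded by a constant times $(1+|f|)^e$. The mean of $\tilde h$ over $\Omega_t$ is therefore a polynomial $\psi(t)$ of degree at most $e$. Take $\bar h=\xi^e\psi(f)$.

When $s\preceq j$, put $k=n/r$ and

$$\mathcal X_s=\bigoplus_{i\in\mathbb I,\ s\preceq i}\mathcal Q_{k-n_i/r}\subseteq\mathcal X,$$

where the remaining components are zero. By (F1), $\mathcal D\subseteq\mathcal Q_k$, and $w$ induces a linear map

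$$\mathcal X_s\longrightarrow(\mathcal Q_k/\mathcal D)^N\tag{a.2}$$

with kernel $\mathcal Z\cap\mathcal X_s$. The dimension of its domain minus that of its target is $\varepsilon_s(\mathbb I,N)$. Hence

$$\zeta(\mathbb I,N)\ge d(\mathbb I,N).\tag{a.3}$$

The next lemma is the key to the reverse inequality.

**Lemma 4.** Let $s\notin\mathbb I$ and $\mathbb I^+=\mathbb I\cup\{s\}$.

1. If $s\not\preceq j$, then $\zeta(\mathbb I^+,N+1)\le\zeta(\mathbb I,N)$.
2. If $s\preceq j$, then $\zeta(\mathbb I^+,N+1)\le\max\{\zeta(\mathbb I,N),\ \varepsilon_s(\mathbb I^+,N+1)\}$.

**Proof:** Fix a placement of $\mathbb I$ in $\mathbb C^N$ for which $\dim\mathcal Z$ equals $\zeta=\zeta(\mathbb I,N)$. The symbols $\mathcal X,\mathcal X_s,\mathcal Z,w$ refer to this placement.

For the first assertion, use (F2) to choose $t$ such that $g_j$ is not constant on $\Omega_t$. Append a zero entry to each $\nu_i$, and take $\nu_s=(\eta-t\xi)\mathbf e_{N+1}$. The last coordinate requires $h_s(\eta-t\xi)\in\mathcal D$. No nonzero member of $\mathcal D$ vanishes on all of $\Omega_t$, since $g_j$ would then be constant there. So $h_s=0$, and the new solution space has dimension $\zeta$.

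For the second assertion, let $g_j=\varphi(f)$, with $\deg\varphi=k$. For all but finitely many $c\in\mathbb C$, the equation $\varphi(t)=c$ has $k$ distinct roots $t_1,\dots,t_k\in\mathbb C$ with the following properties:

- each $\Omega_{t_\mu}$ consists of $r$ distinct points;
- no $g_i$ with $i\in\mathbb I$ and $s\not\preceq i$ is constant on any $\Omega_{t_\mu}$.

Fix such a $c$. The form $\omega=\beta_j-c\alpha_j\in\mathcal D$ is a nonzero multiple of $\prod_\mu(\eta-t_\mu\xi)$. Define

$$\rho_\mu=\prod_{\mu'\ne\mu}\frac{\eta-t_{\mu'}\xi}{t_\mu-t_{\mu'}},\qquad\kappa_\mu=\xi\rho_\mu.$$

By Lagrange interpolation, $\omega,\kappa_1,\dots,\kappa_k$ is a basis of $\mathcal Q_k$. The coefficient of $\kappa_\mu$ in a form $x\in\mathcal Q_k$ is the value of $\tilde x$ on $\Omega_{t_\mu}$.

*Step 1: special placements.* Fix $\mu\le k$ and $m\le N$. Append a zero entry to each $\nu_i$, and take

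$$\nu_s=col\{-\xi\mathbf e_m,\ \eta-t_\mu\xi\}.$$

The members of $\mathcal D$ vanishing on $\Omega_{t_\mu}$ are the multiples of $\omega$. The last coordinate thus requires exactly that $h_s\in\mathbb C\rho_\mu$. The solution space of this placement is

$$\mathcal Z^0=\{(h,\tau\rho_\mu)\mid h\in\mathcal X,\ \tau\in\mathbb C,\ w(h)-\tau\kappa_\mu\mathbf e_m\in\mathcal D^N\},$$

which has dimension at most $\zeta+1$. If $\zeta(\mathbb I^+,N+1)\le\zeta$, there is nothing more to prove. So assume that

$$\zeta(\mathbb I^+,N+1)=\zeta+1.\tag{a.4}$$

Then $\dim\mathcal Z^0=\zeta+1$ for all $\mu,m$, and $\mathcal Z^0$ contains an element with $\tau=1$. Since $\omega\in\mathcal D$, it follows that

$$\mathcal Q_k^N\subseteq w(\mathcal X)+\mathcal D^N.\tag{a.5}$$

*Step 2: perturbing these placements.* Extend (F3) to a projection $h\mapsto\bar h$ of $\mathcal X$ onto $\mathcal X_s$, by setting $\bar h_i=0$ when $s\not\preceq i$. We show that

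$$w(h)\in\mathbb C\kappa_\mu\mathbf e_m+\mathcal D^N\quad\Longrightarrow\quad h-\bar h\ \text{ vanishes on }\Omega_{t_\mu}.\tag{a.6}$$

Choose $i\in\mathbb I$ and $\ell\in\{\alpha_i,\beta_i\}$. In the placement of Step 1, replace the zero appended to $\nu_i$ by $\epsilon\ell$. The resulting solution space $\mathcal Z^\epsilon$ is the null space of a matrix that is affine in $\epsilon$. By (a.4), $\dim\mathcal Z^\epsilon\ge\dim\mathcal Z^0$. The rank of this matrix is therefore constant near $\epsilon=0$. Consequently, every element of $\mathcal Z^0$ is a limit of elements of $\mathcal Z^\epsilon$ as $\epsilon\to0$.

For $\epsilon\ne0$, the last coordinate reads

$$\epsilon h_i\ell+h_s(\eta-t_\mu\xi)\in\mathcal D\subseteq\mathcal Q_k.$$

So $h_i\ell/\xi^k$ is constant on $\Omega_{t_\mu}$, and this property passes to the limit. Hence, for $h$ as in (a.6), both $h_i\alpha_i/\xi^k$ and $h_i\beta_i/\xi^k$ are constant on $\Omega_{t_\mu}$.

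If $s\not\preceq i$, both constants are zero, since otherwise $g_i$ would be constant on this fibre. As $\alpha_i,\beta_i$ have no common zero, $h_i$ vanishes there. If $s\preceq i$, then $\tilde\alpha_i,\tilde\beta_i$ are constant on the fibre and not both zero. So $\tilde h_i$ is constant there, and (F3) applies. This proves (a.6).

An element $h\in\mathcal Z$ satisfies the premise of (a.6) for every $\mu$. Each component of $h-\bar h$ then has $kr=n$ distinct zeros and degree less than $n$. Therefore $h=\bar h$, that is,

$$\mathcal Z\subseteq\mathcal X_s.\tag{a.7}$$

*Step 3: a projection with zero trace.* For $x\in\mathcal Q_k^N$, use (a.5) to choose $h\in\mathcal X$ with $w(h)\in x+\mathcal D^N$, and put

$$Tx=w(h-\bar h).$$

Two choices of $h$ differ by an element of $\mathcal Z$. By (a.7), $T$ is thus well defined and linear. Both $w(h)$ and $w(\bar h)$ lie in $\mathcal Q_k^N$, so $T$ maps this space into itself. To evaluate $T$ at $Tx$, one may choose $h-\bar h$, whose projection onto $\mathcal X_s$ is zero. Hence $T^2=T$.

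Consider the matrix of $T$ in the basis $\{\omega\mathbf e_m,\ \kappa_\mu\mathbf e_m\}$. One has $T(\omega\mathbf e_m)=0$. By (a.6), $T(\kappa_\mu\mathbf e_m)$ vanishes on $\Omega_{t_\mu}$, so its coefficient on $\kappa_\mu\mathbf e_m$ is zero. All diagonal entries thus vanish. The rank of a projection equals its trace, so $T=0$.

It follows that each $x\in\mathcal Q_k^N$ is congruent to $w(\bar h)$ modulo $\mathcal D^N$. The map (a.2) is therefore onto, and its kernel is $\mathcal Z$ by (a.7). Thus $\zeta=\varepsilon_s(\mathbb I,N)$. Finally, (8) and (a.4) give

$$\varepsilon_s(\mathbb I^+,N+1)=\varepsilon_s(\mathbb I,N)+k-(k-1)=\zeta(\mathbb I^+,N+1).\qquad\Diamond$$

**Lemma 5.** If $N>|\mathbb I|$, then $\zeta(\mathbb I,N)=d(\mathbb I,N)$.

**Proof:** By (a.3), only the upper bound is needed. Use induction on $|\mathbb I|$, with $l=N-|\mathbb I|\ge1$ fixed. If no $s\in\mathbb I$ satisfies $s\preceq j$, repeated use of the first part of Lemma 4 gives $\zeta(\mathbb I,N)\le\zeta(\emptyset,l)=0$.

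Otherwise, among all $s\in\mathbb I$ with $s\preceq j$, choose one whose equivalence class in $\mathbb I$ has the largest size, say $m$. Put $\mathbb I^-=\mathbb I\setminus\{s\}$. By Lemma 4 and induction,

$$\zeta(\mathbb I,N)\le\max\{d(\mathbb I^-,N-1),\ \varepsilon_s(\mathbb I,N)\}.$$

It remains to show that $\varepsilon_{s'}(\mathbb I^-,N-1)\le d(\mathbb I,N)$ for each $s'\in\mathbb I^-$ with $s'\preceq j$. Let $k'=n/n_{s'}$, and rewrite (8) as

$$\varepsilon_{s'}(\mathbb I,N)=\sum_{i\in\mathbb I}c_i-l(k'-1),\qquad c_i=\begin{cases}\max\{2-n_i/n_{s'},\ 1-k'\}&\text{if }s'\preceq i,\\ 1-k'&\text{otherwise.}\end{cases}$$

The integer $c_i$ depends only on the class of $i$. It equals $1$ when $i\sim s'$ and is nonpositive otherwise. Passing to $(\mathbb I^-,N-1)$ deletes the term $c_s$.

If $c_s\ge0$, the deletion does not increase $\varepsilon_{s'}$. If $c_s\le-1$, then $k'\ge2$, and the $m-1$ remaining members of the class of $s$ each contribute at most $-1$. The class of $s'$ has at most $m$ members, so

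$$\varepsilon_{s'}(\mathbb I^-,N-1)\le m-(m-1)-l(k'-1)\le0.$$

The required bound holds in both cases. ◇

**Completion of the proof of Theorem 2.** Transposing $H$ replaces $\Phi$ by $\Phi^T$ and exchanges $\mathbb A$ with $\mathbb B$. It is thus enough to treat the case $|\mathbb B|\le N/2$.

A generic placement of $\mathbb A$ is minimal. This is vacuous when $\mathbb A$ is empty. Otherwise, evaluation at a fixed point of $\mathbb P^1$ maps placements linearly onto the $N\times|\mathbb A|$ matrices. The rank deficient matrices have codimension $N-|\mathbb A|+1\ge2$. Since $\mathbb P^1$ is a projective curve, the placements that lose rank at some point form an algebraic set of codimension at least one.

There is consequently a minimal placement with linearly independent $p_i$ that attains the least value of $\dim\mathcal Z_j$ for all $j\in\mathbb B$. These properties are invariant under a change of basis of $\mathbb C^N$, so one may take $p_i=\mathbf e_i$. The placement then comes from a complex SCM. Minimality and the attainment of the least dimensions are Zariski open conditions on the SCM. Hence they hold for a generic real $\Phi_0$.

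Regularity is also generic, and so is the rank condition of Lemma 3, because $|\mathbb B|\le N-|\mathbb B|$. Lemmas 3 and 5 now give

$$\dim\mathscr T(\Phi_0)=\sum_{j\in\mathbb B}d(j,\mathbb A,N).$$

By minimality, $L_0$ has no nonzero real null vector. The same argument for the transposed NDS, which needs only $|\mathbb B|<N$, gives this property for $R_0^T$. A generic $\Phi_0$ is therefore not degenerate, and Theorem 1 yields both assertions. ◇

### Proof of Corollary 4

By Lemma 3 and Theorem 1, four conditions suffice: regularity, the rank condition of Lemma 3, the vanishing of all $\mathcal Z_j$, and minimality. Each is Zariski open in the edge weights. It is therefore enough to satisfy each of them separately.

The zero SCM is regular. Unit weights on the edges assigned in hypothesis 2, and zero weights elsewhere, give the rank condition.

Next keep only the self-loops of $\mathbb A$, with nonzero weights $\phi_i$. Then $\nu_i=(\alpha_i-\phi_i\beta_i)\mathbf e_i$. By (F2), the weights can be chosen so that no $g_j$ with $j\in\mathbb B$ is constant on $g_i^{-1}(1/\phi_i)$. As in the first part of Lemma 4, all $\mathcal Z_j$ vanish.

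For minimality, let $\sigma(i)$ be the successor of $i\in\mathbb A$ on a shortest path to the measured subsystems. Keep these edges with unit weights, together with the self-loops, so that

$$\nu_i=\gamma_i\mathbf e_i-\beta_i\mathbf e_{\sigma(i)},\qquad\gamma_i=\alpha_i-\phi_i\beta_i.$$

Choose the $\phi_i$ successively so that the zero sets of the $\gamma_i$ are pairwise disjoint and avoid the zeros of all $\beta_{i'}$, $i'\in\mathbb A$. Suppose that $\sum c_i\nu_i$ vanishes at some point, with a nonempty support $\mathbb J=\{i\mid c_i\ne0\}$.

Call $i\in\mathbb J$ a leaf if it is not the successor of a member of $\mathbb J$. Coordinate $i$ shows that $\gamma_i$ vanishes at the point for every leaf $i$. There is thus exactly one leaf, and no $\beta_i$ with $i\in\mathbb A$ vanishes at the point. Every member of $\mathbb J$ is reached from a leaf within $\mathbb J$, so $\mathbb J$ is a single path. For its last member $i$, coordinate $\sigma(i)$ of the sum is $-c_i\beta_i\ne0$. This contradiction proves minimality. ◇

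### Proof of Theorem 3

Since the NDS is identifiable at $\Phi_0$, this SCM is not degenerate and $\mathscr T(\Phi_0)=0$. One has $\widehat H-G_{yu}=G_{yv}\Phi_0R_0$. The constraint defining $\mathcal B$ thus says that $v-\Phi_0R_0u\in\ker G_{yv}$. Using $G_{zv}\Phi_0R_0+G_{zu}=R_0$ and (3), we obtain

$$\mathcal B=(\mathcal K_0\cap\mathcal P)+\mathcal N.$$

Together with $\mathcal N\subseteq\mathcal E\subseteq\mathcal P$, properties (N1) and (N2) give

$$\mathcal K_-=\mathcal K_0\cap\mathcal E,\qquad\mathcal K_+=\mathcal K_0+\mathcal E.$$

For real $X$, put $\mathcal K(X)=\mathcal K_-+\operatorname{im}(C+WX)$. These are exactly the constant subspaces whose intersection with $\mathcal E$ is $\mathcal K_-$ and whose sum with $\mathcal E$ is $\mathcal K_+$. They all have dimension $m_z$, and $\mathcal K_0$ is one of them. Since $\mathcal K_-+\mathcal N\subseteq\mathcal E$ and $[C\ \ W]$ is of FCR, Eq. (12) is equivalent to

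$$\mathcal B\subseteq\mathcal K(X)+\mathcal N.$$

This holds when $\mathcal K(X)=\mathcal K_0$, so (12) is solvable.

Let $X$ be any solution. The subspace $\mathcal K(X)$ satisfies (a.1), so it equals $\mathcal K^\Delta$ for some $\Delta\in\mathscr V$. For $z\in\operatorname{im}R_0$, both $\iota_0z\in\mathcal B$ and $(\iota_0+M\Delta)z$ belong to $\mathcal K(X)+\mathcal N$. Hence

$$M\Delta z\in(\mathcal K(X)+\mathcal N)\cap\mathcal E=\mathcal K_-+\mathcal N\subseteq\ker(L_0\pi_0).$$

Thus $L_0\Delta z=0$ for all such $z$. So $\Delta\in\mathscr T(\Phi_0)=0$, and $\mathcal K(X)=\mathcal K_0$. ◇
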